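# Linear Output Feedback Based on State and Disturbance Estimation under Arbitrarily Fast Input Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Disturbance compensation is hardest to justify when the disturbance depends on the control input. This work considers multi-input multi-output systems whose model mismatch is the input multiplied by an arbitrarily varying matrix from a compact set, plus a term of linear growth in the state. A geometric condition on the set, the existence of a convex tube, is introduced. Under this condition and small-gain inequalities, a linear observer-based controller keeps the tracking error, the estimation errors and the control bounded from every initial state. Neither a bounded control nor a differentiable disturbance is assumed. For matched disturbances with a minimum-phase channel to the output, and bounded measurement noise, the inequalities can be met for every growth constant. Conversely, once the growth constant reaches an explicit threshold, a tube is necessary for robust exponential stabilization by any finite-dimensional linear time-invariant controller. Examples show that no controller of fixed order covers all sets with a tube, and that a convex set of invertible input matrices need not have one.

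**Keywords:** Output feedback, state and disturbance estimation, disturbance compensation, uncertain input gain, robust stabilization

## 1. Introduction

A controller that estimates and cancels the mismatch between a model and a plant can work with a crude model. The difficulty is that the mismatch usually depends on the control, so every correction changes the quantity being estimated. How much of this dependence can be tolerated is a basic question for all designs of this kind.

Hu, Camacho and Xie (2018) studied the question for general multi-input multi-output (MIMO) models, using an extended state observer (ESO) and a least-squares control law. Their main result, Theorem 2, bounds the estimation and tracking errors under a Lyapunov inequality. It requires bounded partial derivatives of the mismatch, and it assumes that the control generated in closed loop is bounded. Section 5.1 shows that this last assumption cannot simply be deleted.

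Other ESO results concern plants in normal form. Freidovich and Khalil (2008) gave a sufficient bound on a scalar gain error. Chen, Huang and Zhao (2020) found the exact range of a constant scalar gain for a given observer polynomial. For MIMO plants, Wang, Isidori and Su (2015) require the gain matrix to be close to a known one.

Disturbance observer designs have similar hypotheses. Back and Shim (2009) use a sector condition on the gain matrix, and Ha and Back (2019) use a relative error of norm less than one. These results are semiglobal and allow faster growth in the state than is allowed here, but their conditions on the gain are only sufficient.

For PID control, Zhao (2026) determined exact gain regions for non-affine MIMO plants whose input Jacobian, possibly unbounded, has a uniformly positive definite symmetric part. For sliding mode control, polytopes of input matrices are handled by sufficient matrix inequalities (Coutinho et al., 2024). Blanchini and Megretski (1999) showed that nonlinear feedback can stabilize time-varying uncertain systems that linear feedback cannot. None of these works determines which sets of time-varying input matrices a linear time-invariant (LTI) controller can handle.

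This work answers that question for matched disturbances with a minimum-phase channel, and gives a stability theorem for general models. Firstly, Theorem 1 proves global bounds under a geometric condition, called a convex tube, and small-gain inequalities. It covers unmatched disturbances and needs neither the control bound nor the disturbance derivative bounds of Hu et al. Secondly, Theorem 2 shows that a tube is necessary for LTI controllers of any order, once the allowed growth in the state reaches an explicit threshold. Theorem 3 then characterizes the models that can be stabilized for every growth constant. Thirdly, two examples show that the tube condition reaches beyond every LTI design of fixed order, and that it is stronger than invertibility of a convex set of input matrices.

Several tools are borrowed. The raw disturbance estimate is of the equivalent-input-disturbance type (She et al., 2008). Geometrically spaced filters appear in fractional-order approximation (Oustaloup et al., 2000) and in cascade observers (Łakomy and Madonski, 2020). Lemma 3 uses a decoupling transformation in the manner of Chang (1972), and Lemma 4 starts from a standard Lyapunov norm (Molchanov and Pyatnitskiy, 1989).

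*Notation.* $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|$ is the spectral norm. $X^\dagger$ is the Moore–Penrose inverse, and $\operatorname{co}$ denotes the convex hull. Relations between measurable signals hold almost everywhere.

## 2. Problem formulation

Consider the model
$$
\dot x=Ax+Bu+\Gamma w,\qquad y=Cx+Du+\Pi v,\qquad t\ge0, \tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $w\in\mathbb R^k$. The matrices $B$ and $\Gamma$ have full column rank, $(A,B)$ is stabilizable, and $(A,C)$ is detectable.

Let $\mathcal D\subset\mathbb R^{k\times m}$ be a compact set containing $0$, and put $\bar d=\max_{\Delta\in\mathcal D}\|\Delta\|$. The mismatches are *admissible* if, along the trajectory,
$$
w=\Delta(t)u+r,\quad \Delta(t)\in\mathcal D,\quad |r|\le \ell|x|+c_w,\quad |v|\le \ell_v(|x|+|u|)+c_v, \tag{2}
$$
where $\Delta,r,v$ are measurable and $\ell,\ell_v,c_w,c_v$ are nonnegative constants. All results apply to every locally absolutely continuous solution satisfying (2).

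Non-affine plants are included. The growth bounds of Hu et al., with bounded external disturbance and noise, give (2) with $\mathcal D$ a ball. If $\partial w/\partial u$ is continuous and lies in a convex set $\mathcal D$, the mean value formula gives the decomposition in (2), with $r$ the value of $w$ at $u=0$.

The state is to track a locally absolutely continuous reference $x_r$, with $x_r$ and $\dot x_r$ bounded. Define
$$
e=x_r-x,\qquad R=B^\dagger\Gamma,\qquad \tilde B=I-BB^\dagger,\qquad u_f=B^\dagger(\dot x_r-Ax_r).
$$
The disturbance is *matched* if $\tilde B\Gamma=0$. Its channel is *minimum phase* if
$$
\operatorname{rank}\begin{bmatrix}sI-A&-\Gamma\\ C&0\end{bmatrix}=n+k\qquad\text{whenever }\operatorname{Re}s\ge0. \tag{3}
$$
Neither property is assumed unless stated.

An LTI controller is a finite-dimensional proper linear system driven by $y-Du$ and the reference signals. It is *robustly stabilizing* if, for $x_r=0$, $c_w=0$ and $v=0$, the closed loop is exponentially stable with constants common to all admissible $w$.

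## 3. Feedback control design

We describe the control law first and then the estimators that feed it.

### 3.1. The form of the controller

Choose $K$ so that $A_K=A-BF$ is Hurwitz, where $F=B^\dagger(A-K)$. In this notation the least-squares law of Hu et al. is
$$
u=u_f+F(x_r-\hat x)-R\hat w.
$$
We shall divide the compensation gain $R$ into small increments and apply them at different bandwidths.

If $w=Xu$ and $u=a-Sw$, then $w=\Phi_S(X)a$, where
$$
\Phi_S(X)=(I+XS)^{-1}X.
$$
Thus each increment changes the uncertain gain by a linear fractional map, and $\Phi_{S'}\circ\Phi_S=\Phi_{S+S'}$ wherever the left side is defined. A slower loop also sees time averages of the gain, which leads to convex sets.

**Definition.** A *convex tube* for $\mathcal D$ consists of a Lipschitz path $T_\tau\in\mathbb R^{m\times k}$ and uniformly bounded closed convex sets $\mathcal K_\tau\subset\mathbb R^{k\times m}$, $0\le\tau\le1$, such that:

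1. $T_0=0$, $T_1=R$ and $\mathcal D\subset\mathcal K_0$;
2. for $\tau\le\tau'$, the map $\Phi_{T_{\tau'}-T_\tau}$ is defined on $\mathcal K_\tau$ and sends it into $\mathcal K_{\tau'}$.

The condition involves only $\mathcal D$ and $R$. Every $\mathcal K_\tau$ contains $0$.

Given a tube, choose $\Lambda,H\ge1$ such that $|X|\le\Lambda-1$ on all $\mathcal K_\tau$ and $\|T_{\tau'}-T_\tau\|\le (H/\Lambda)|\tau'-\tau|$. Fix an integer $N$ with
$$
\sqrt N>e^{4H}(\Lambda^2+H^2), \tag{4}
$$
and set
$$
h=H/N,\qquad \theta=1+4He^{5H},\qquad S_j=T_{j/N}-T_{(j-1)/N}.
$$
Then $\Lambda\|S_j\|\le h\le1/4$ and $\sum_jS_j=R$. The control law is
$$
u=u_f+F(x_r-\hat x)-\sum_{j=1}^NS_jz_j, \tag{5}
$$
where $z_1,\dots,z_N$ are estimates of $w$. When they coincide, (5) is the least-squares law.

### 3.2. Estimators of the state and the disturbance

Choose $L$ with $A_L=A-LC$ Hurwitz, and a bandwidth $\omega\ge1$. Put $\omega_j=\omega\theta^{N-j}$ and $\hat y=C\hat x+Du$. The estimators are
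$$
\begin{aligned}
\dot{\hat x}&=A\hat x+Bu+L(y-\hat y),\qquad z_0=\Gamma^\dagger L(y-\hat y),\\
\dot z_j&=\omega_j(z_{j-1}-z_j),\qquad 1\le j\le N.
\end{aligned} \tag{6}
$$
The controller (5)–(6) is LTI. The error $\delta=x-\hat x$ satisfies
$$
\dot\delta=A_L\delta+\Gamma w-L\Pi v,\qquad z_0=w+\Gamma^\dagger(A\delta-\dot\delta). \tag{7}
$$
Its sensitivity to the two mismatches is measured by
$$
\mu=\int_0^\infty\|e^{A_Lt}\Gamma\|\,dt,\qquad \mu_v=\int_0^\infty\|e^{A_Lt}L\Pi\|\,dt.
$$

**Lemma 1** (Accurate state estimation). *If (3) holds, then $L$ can be chosen with $A_L$ Hurwitz and $\mu$ arbitrarily small.*

This is a form of the cheap filtering result of Kwakernaak and Sivan (1972). A proof is included in Appendix A.

The next lemma is the main step of the design. It shows that the gain seen by each filter stays bounded, however fast $\Delta$ varies.

**Lemma 2** (Bounded effective gains). *Let $X_0(t)=\Delta(t)\in\mathcal D$ be measurable, and define*
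$$
\dot X_j=\omega_j\big(X_{j-1}-(I+X_{j-1}S_j)X_j\big),\qquad X_j(0)=0,\qquad 1\le j\le N. \tag{8}
$$
*Then $|X_j(t)|\le\Lambda$ for all $j$ and $t$.*

*Proof.* Put $\varepsilon=N^{-1/2}$, so that $2\varepsilon\Lambda\le1$. Using the Frobenius distance, define
$$
V_j(X)=\operatorname{dist}(X,\mathcal K_{j/N})+\varepsilon|X|^2.
$$
The identity
$$
\Phi_S(X)-\Phi_S(X')=(I+XS)^{-1}(X-X')(I+SX')^{-1}
$$
shows that $\Phi_{S_j}$ is $(1-h)^{-2}$-Lipschitz on the ball $|X|\le\Lambda$. On that ball we also have $|\Phi_{S_j}(X)|\le(1-h)^{-1}|X|$. The tube property therefore gives
$$
V_j(\Phi_{S_j}(X))\le(1-h)^{-2}V_{j-1}(X)\le e^{4h}V_{j-1}(X),\qquad |X|\le\Lambda. \tag{9}
$$

Let $\nu_0=\varepsilon\Lambda^2$ and $\nu_j=e^{4h}\nu_{j-1}+h^2/\varepsilon$. By (4),
$$
\nu_j\le e^{4H}(\Lambda^2+H^2)/\sqrt N<1\qquad(0\le j\le N).
$$
We prove by induction that $V_j(X_j(t))\le\nu_j$. This implies $|X_j|\le\Lambda-1+\nu_j<\Lambda$. The case $j=0$ is immediate.

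Assume the claim for $j-1$, and put $Y=\Phi_{S_j}(X_{j-1})$. Equation (8) reads
$$
\dot X_j=\omega_j(I+X_{j-1}S_j)(Y-X_j).
$$
While $|X_j|\le\Lambda$, every subgradient $G$ of $V_j$ at $X_j$ has $|G|\le2$. Strong convexity gives
$$
\langle G,Y-X_j\rangle\le V_j(Y)-V_j(X_j)-\varepsilon|Y-X_j|^2.
$$
The derivative of $V_j(X_j)$ equals $\langle G,\dot X_j\rangle$ almost everywhere. Hence
$$
\begin{aligned}
\frac1{\omega_j}\frac d{dt}V_j(X_j)
&\le V_j(Y)-V_j(X_j)-\varepsilon|Y-X_j|^2+2h|Y-X_j|\\
&\le V_j(Y)-V_j(X_j)+h^2/\varepsilon\\
&\le \nu_j-V_j(X_j),
\end{aligned}
$$
where the last step uses (9). Since $V_j(0)=0$, the bound $V_j(X_j)\le\nu_j$ holds as long as $|X_j|\le\Lambda$. That bound prevents $|X_j|$ from reaching $\Lambda$, so it holds for all time. ∎

The quadratic term in $V_j$ is what makes the induction close. Without it, the estimate would lose an amount of order $1/N$ at each of the $N$ stages.

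For $0<\lambda\le h$ and a fixed time $t$, write
$$
[f]=\operatorname*{ess\,sup}_{0\le s\le t}e^{-\lambda(t-s)}|f(s)|.
$$
A convolution with kernel $\varphi$ has gain at most $\int_0^\infty e^{\lambda s}\|\varphi(s)\|\,ds$ in this norm.

For the analysis, let $\bar z_j$ be the outputs of the filters in (6) when they start from zero and are driven by $\bar z_0=w$. Put
$$
a_j=-\sum_{i>j}S_i\bar z_i,\qquad Z=\max_{0\le j\le N}[\bar z_j].
$$

**Lemma 3** (Gain of the compensation loop). *For every $\omega\ge1$, every measurable $\Delta(t)\in\mathcal D$ and every locally bounded measurable $w$,*
$$
Z\le2e^{5H}\,[w-\Delta a_0].
$$

*Proof.* Let $\xi_j=\bar z_j-X_ja_j$, so that $\xi_0=w-\Delta a_0$. Using $a_{j-1}=a_j-S_j\bar z_j$ and (8), we obtain for $j\ge1$
$$
\dot\xi_j=-\omega_j(I+X_{j-1}S_j)\xi_j+\omega_j\xi_{j-1}-X_j\dot a_j,\qquad \xi_j(0)=0.
$$
By Lemma 2, $\|X_{j-1}S_j\|\le h$ and
$$
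[X_j\dot a_j]\le2hZ\sum_{i>j}\omega_i\le\frac{2hZ\omega_j}{\theta-1}.
$$
Since $\lambda\le h\omega_j$, comparison gives
$$
[\xi_j]\le\frac1{1-2h}\Big([\xi_{j-1}]+\frac{2hZ}{\theta-1}\Big).
$$
As $(1-2h)^{-1}\le e^{4h}$, it follows that
$$
\max_j[\xi_j]\le e^{4H}\Big([\xi_0]+\frac{2HZ}{\theta-1}\Big).
$$
Moreover $|\bar z_j|\le|\xi_j|+h\sum_{i>j}|\bar z_i|$. Backward induction on $j$ yields $Z\le e^H\max_j[\xi_j]$. With the chosen $\theta$, we obtain $Z\le e^{5H}[\xi_0]+Z/2$. ∎

## 4. Closed-loop stability

The size of the uncertainty is measured by $\kappa=\ell+\bar d$. The part of its effect that survives compensation is measured by
$$
\chi=g+\frac1\omega+\omega(\mu+\ell_v\mu_v),\qquad g=\int_0^\infty\|e^{A_Kt}\tilde B\Gamma\|\,dt.
$$
Note that $g=0$ in the matched case. With $b_0=\sup_t(|x_r|+|u_f|)$, the external signals enter through
$$
b_w=c_w+\kappa b_0,\qquad b_v=c_v+\ell_vb_0,\qquad b_r=\sup_t|\tilde B(\dot x_r-Ax_r)|.
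$$
The last quantity vanishes when the nominal model can follow the reference. Let $\zeta_0=|e(0)|+|\delta(0)|+\sum_{j=1}^N|z_j(0)|$.

**Theorem 1** (Closed-loop stability). *Consider (1)–(2) with the controller (5)–(6). Suppose that:*

*1) $\mathcal D$ has a convex tube, and $N$, $\theta$, $S_j$ are chosen as in Section 3.1;*

*2) $A_K$ and $A_L$ are Hurwitz, and $\omega\ge1$.*

*There is a constant $c$, depending only on $A,B,\Gamma,K,\Lambda,H,N$, such that the further condition*

*3) $c\kappa\chi\le1$ and $c\,\omega\ell_v\mu_v\le1$*

*implies, for every initial state and all $t\ge0$,*
$$
|e(t)|+\omega|\delta(t)|\le Me^{-\lambda t}\zeta_0+c\,(\chi b_w+\omega\mu_vb_v+b_r). \tag{10}
$$
*The constants $M,\lambda>0$ are common to all admissible mismatches, references and initial states. The control $u$ and the disturbance estimation errors $w-z_j$, $1\le j\le N$, are bounded, and the controller is robustly stabilizing.*

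*Proof.* The linear growth in (2) excludes finite escape. Choose $\lambda\in(0,h]$ below the decay rates of $A_K$ and $A_L$. Take it so small that inserting the weight $e^{\lambda t}$ at most doubles $\mu$, $\mu_v$ and $\int_0^\infty\|e^{A_Kt}\|dt$, and increases $g$ by at most $1/\omega$.

Write $a\lesssim b$ for $a\le c'b+M'e^{-\lambda t}\zeta_0$. Here $c'$ depends only on the data allowed for $c$, while $M'$ may also depend on the other model and design parameters and on $\kappa,\ell_v$. Put $U=[e]+\omega[\delta]$.

*Effect of the observer error.* Let $\tilde z_j=z_j-\bar z_j$. By (7), the signal $q=\tilde z_1+\omega_1\Gamma^\dagger\delta$ satisfies
$$
\dot q=\omega_1\big(\Gamma^\dagger(A+\omega_1I)\delta-q\big).
$$
Each filter has weighted gain at most 2, and $\omega_1=\theta^{N-1}\omega$. Hence $[\tilde z_j]\lesssim\omega[\delta]$ for $j\ge1$. The control can be written as
$$
u=u_f+Fe+a_0+\tilde u,\qquad \tilde u=F\delta-\sum_jS_j\tilde z_j,\qquad [\tilde u]\lesssim\omega[\delta]. \tag{11}
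$$

*Tracking error.* Define
$$
\sigma=\sum_{j=1}^NS_j\sum_{i=1}^j\frac{\bar z_i}{\omega_i}.
$$
Then $[\sigma]\lesssim Z/\omega$. The filter equations telescope to $\dot\sigma=Rw+a_0$. Substituting (11) into (1) gives
$$
\frac d{dt}(e+B\sigma)=A_K(e+B\sigma)-A_KB\sigma-B\tilde u-\tilde B\Gamma w+\tilde B(\dot x_r-Ax_r).
$$
Since $[w]\le Z$,
$$
[e]\lesssim(g+1/\omega)Z+\omega[\delta]+b_r. \tag{12}
$$

*Estimation error.* By (2) and (11), $[v]\lesssim b_v+\ell_v(U+Z)$. By (7), $[\delta]\lesssim\mu Z+\mu_v[v]$. Combining these bounds with (12) gives
$$
U\lesssim\chi Z+\omega\ell_v\mu_vU+\omega\mu_vb_v+b_r. \tag{13}
$$

*Closing the loop.* From (2) and (11),
$$
w-\Delta a_0=r+\Delta(u_f+Fe+\tilde u).
$$
Lemma 3 therefore gives
$$
Z\lesssim\kappa U+b_w. \tag{14}
$$
Inserting (14) into (13), we obtain
$$
U\le c'(\kappa\chi+\omega\ell_v\mu_v)U+c'(\chi b_w+\omega\mu_vb_v+b_r)+M'e^{-\lambda t}\zeta_0.
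$$
Take $c=4c'$. By condition 3) the first term is at most $U/2$, and (10) follows.

The bounds on $w$, $z_j$ and $u$ now follow from (14), (11) and the bound on $\tilde z_j$. When $b_w=b_v=b_r=0$, the same estimates give exponential decay of the whole closed-loop state. ∎

We turn to necessity. The next lemma extracts a tube from any stable linear loop with the correct static gain.

**Lemma 4** (A tube from a stable loop). *Let $A_c(\Delta)=A_c+B_c\Delta C_c$, with $B_c$ of full column rank. Suppose that $\dot\zeta=A_c(\Delta(t))\zeta$ is exponentially stable, uniformly over piecewise constant $\Delta(t)\in\mathcal D$. Put*
$$
W(s)=-C_c(sI-A_c)^{-1}B_c.
$$
*If $W(0)=R$, then $\mathcal D$ has a convex tube.*

*Proof.* We may assume that $C_c$ has full row rank. Indeed, appending a state $\dot q=-q\in\mathbb R^m$ and adding $q$ to $C_c\zeta$ changes neither $W$ nor the hypotheses.

Let $\alpha>0$ be a uniform decay rate. Define the norm $|\zeta|_*$ as the supremum of $e^{\alpha t}|\zeta(t)|$ over $t\ge0$ and all solutions starting at $\zeta$. The induced norm satisfies $\|e^{A_c(\Delta)t}\|_*\le e^{-\alpha t}$ for $\Delta\in\mathcal D$. By the Lie product formula this extends to $\operatorname{co}\mathcal D$. Integration gives
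$$
\|(sI-A_c(\Delta))^{-1}\|_*\le\frac1{s+\alpha},\qquad s\ge0,\quad\Delta\in\operatorname{co}\mathcal D. \tag{15}
$$

For $s\ge0$, set $Q_s=(sI-A_c)^{-1}$ and
$$
J_s(X)=Q_s+Q_sB_cXC_cQ_s,\qquad \mathcal M_s=\Big\{X:\|J_s(X)\|_*\le\frac1{s+\alpha}\Big\}.
$$
These sets are closed and convex, because $J_s$ is affine. The rank conditions make them uniformly bounded for $s$ in bounded intervals. The Woodbury formula gives
$$
(sI-A_c(\Delta))^{-1}=J_s\big(\Phi_{W(s)}(\Delta)\big), \tag{16}
$$
and either side exists exactly when the other does. Thus $\Phi_{W(s)}$ maps $\operatorname{co}\mathcal D$ into $\mathcal M_s$.

Now let $0\le s'<s$ and $X\in\mathcal M_s$. Put $d=s-s'$ and
$$
S=W(s')-W(s)=-d\,C_cQ_sQ_{s'}B_c.
$$
A Neumann series shows that $I-dJ_s(X)$ is invertible and that
$$
\|(I-dJ_s(X))^{-1}J_s(X)\|_*\le\frac1{s'+\alpha}.
$$
The factorization
$$
I-dJ_s(X)=Q_sQ_{s'}^{-1}(I-d\,Q_{s'}B_cXC_cQ_s)
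$$
shows that $I+XS$ is invertible, since its determinant is that of the last factor. Furthermore,
$$
(I-dJ_s(X))^{-1}J_s(X)=J_{s'}(\Phi_S(X)).
$$
For small $X$, this follows from (16) and the resolvent identity, applied to $\Delta=\Phi_{-W(s)}(X)$. It holds in general because both sides are rational in $X$. Hence $\Phi_S$ maps $\mathcal M_s$ into $\mathcal M_{s'}$.

It remains to obtain a bound near $s=\infty$. Let $l(s)=\int_s^\infty\|W'\|$, and choose $s_0$ with $\bar d\,l(s_0)\le1/2$. For $s\ge s_0$, intersect $\mathcal M_s$ with the ball
$$
\|X\|\le\frac{\bar d}{1-\bar d\,l(s)}.
$$
The inclusions proved above are preserved, because $\|\Phi_S(X)\|\le\|X\|/(1-\|X\|\|S\|)$ whenever $\|X\|\|S\|<1$. Assign the set $\operatorname{co}\mathcal D$ to $s=\infty$.

Finally put $\tau=1/(1+s)$ and $T_\tau=W(s)$. Since $W$ is stable, rational and strictly proper, this is a smooth path from $0$ to $R$. With the sets just constructed it forms a convex tube. ∎

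**Theorem 2** (Necessity of the tube). *Let $\ell\ge\max_{\Delta\in\mathcal D}\|\Delta B^\dagger A\|$. If some LTI controller is robustly stabilizing, then $\mathcal D$ has a convex tube. This holds even if the controller measures the whole state.*

*Proof.* With $x_r=0$ and $v=0$, write the closed loop as $\dot\zeta=A_c\zeta+B_cw$, where $B_c=[\Gamma^\top\ 0]^\top$. Define $C_c\zeta=u+B^\dagger Ax$. By the bound on $\ell$, every mismatch $w=\Delta(t)C_c\zeta$ is admissible. So the stability hypothesis of Lemma 4 holds.

At the equilibrium produced by a constant $w$, we have $0=B^\dagger\dot x=C_c\zeta+Rw$. Hence $W(0)=R$, and Lemma 4 applies. ∎

The threshold on $\ell$ is zero for chains of integrators, where $B^\dagger A=0$.

**Theorem 3** (Exact conditions for arbitrary growth constants). *The following statements are equivalent:*

*1) for every $\ell\ge0$, there is a robustly stabilizing LTI controller;*

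*2) the disturbance is matched, (3) holds, and $\mathcal D$ has a convex tube;*

*3) for every $\ell\ge0$ and $\varepsilon>0$, there is a controller (5)–(6) that satisfies the conditions of Theorem 1 with $c\chi\le\varepsilon$, for all sufficiently small $\ell_v\ge0$.*

*Proof.* Assume 2). Then $g=0$. Fix $K$ and the tube, which fixes $c$. Choose $\omega$ large, then $L$ by Lemma 1 so that $\omega\mu$ is small, and finally $\ell_v$ small. This proves 3), and 3) implies 1) by Theorem 1.

Assume 1). Theorem 2 provides the tube. For any real matrix $E$, the mismatch $w=Ex$ is admissible when $\ell$ is large. Hence $(A+\Gamma E,B)$ is stabilizable and $(A+\Gamma E,C)$ is detectable for every $E$.

If $\tilde B\Gamma\ne0$, choose $q$ with $q^\top B=0$ and $q^\top\Gamma\ne0$. Some $E$ then gives $q^\top(A+\Gamma E)=q^\top$, contradicting stabilizability.

If (3) fails, there are $x_0\ne0$, $w_0$ and $s$ with $\operatorname{Re}s\ge0$ such that $Ax_0+\Gamma w_0=sx_0$ and $Cx_0=0$. If the real and imaginary parts of $x_0$ are dependent, rescale $x_0$ to be real and replace $s,w_0$ by their real parts. In either case some real $E$ satisfies $Ex_0=w_0$, contradicting detectability. ∎

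Three consequences relate these results to earlier conditions.

- *Norm bounds.* If $\mathcal D$ is the ball $\|\Delta\|\le\bar d$, a tube exists exactly when $\bar d\,\|B^\dagger\Gamma\|<1$. For sufficiency, take $T_\tau=\tau R$ and balls of radius $\bar d/(1-\tau\bar d\|R\|)$. If $\bar d\|R\|\ge1$, a rank-one $\Delta$ makes $I+\Delta R$ singular.
- *Small uncertainty.* Fix the tube of such a ball, and any $K,L,\omega$ satisfying condition 2) of Theorem 1. Condition 3) then holds whenever $\ell,\bar d,\ell_v$ are small enough. No matching or minimum-phase assumption is needed in this regime.
- *Sector-type conditions.* Suppose that $\dot z=-\Psi(I+\Delta(t)R)z$ is uniformly exponentially stable for some constant $\Psi$. Lemma 4 with $(A_c,B_c,C_c)=(-\Psi,\Psi,-R)$ gives a tube. This covers the case where $\Psi(I+\Delta R)$ has a positive definite symmetric part on $\mathcal D$. It also covers the case where every $\Delta R$ has norm less than one in some fixed induced norm.

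## 5. Examples

Throughout this section $A=0$, $D=0$, $\Gamma=C=I$ and $v=0$. The matrix $B$ is invertible, so $R=B^{-1}$.

### 5.1. The role of an assumed control bound

Take the scalar model with $B=1$ and $w=1-u$, and let $x_r=0$. In the bold notation of Hu et al., choose $\mathbf K=-1$, $\mathbf L=[2\ \ 1]^\top$ and
$$
\mathbf N=\begin{bmatrix}2&-1&0\\-1&2&0\\0&0&1\end{bmatrix}.
$$
Their constant $\beta_1$ is zero, and
$$
2\mathbf M=\begin{bmatrix}6&-2&1\\-2&2&1\\1&1&2\end{bmatrix},\qquad
2\mathbf M-\Delta_t^\top\mathbf N-\mathbf N\Delta_t=\begin{bmatrix}4&-1&0\\-1&6&3\\0&3&2\end{bmatrix}.
$$
Both matrices are positive definite. Every hypothesis of their Theorem 2 therefore holds, except boundedness of the control. Yet the plant is $\dot x=1$.

Their matrix condition misses this case because, in their Appendix A, the expression for the control is used in place of its time derivative. The tube condition excludes it, since $1+\Delta R=0$.

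### 5.2. A family that needs controllers of unbounded order

The remaining examples use a test that every stabilizing controller must pass. It is proved in Appendix B. For a robustly stabilizing LTI controller, let $W$ be the transfer function in the proof of Theorem 2, and put
$$
\eta(s)=|W(s)|+|sW'(s)|.
$$
This function is continuous, with $\eta(0)=|R|$ and $\eta(\infty)=0$.

**Lemma 5** (A four-point test). *There is $\eta_0>0$, depending only on $\mathcal D$, with the following property. Let $s>0$ satisfy $\eta=\eta(s)\le\eta_0$, and let all four matrices $\Delta_0\pm\Delta_1\pm\Delta_2$ belong to $\mathcal D$. Then a matrix of the form*
$$
B+\Delta_0-\Xi+O(\eta^2),\qquad \Xi=\Delta_1W(s)\Delta_1+\Delta_2W(s)\Delta_2-\Delta_2\,sW'(s)\,\Delta_1, \tag{17}
$$
*is invertible. The remainder is continuous in the $\Delta_i$ and vanishes when $\Delta_1=\Delta_2=0$. Its implied constant depends only on $\mathcal D$.*

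Identify $\mathbb R^6$ with $\mathbb C\times\mathbb C^2$, and take transposes without conjugation. For $0<\epsilon\le1$, define
$$
B=\operatorname{diag}(\epsilon,1,1),\qquad
\Delta(p)=\begin{bmatrix}0&p^\top\Omega\\p&0\end{bmatrix},\qquad
\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix},
$$
and let $\mathcal D=\{\Delta(p):p\in\mathbb C^2,\ |p|\le1\}$.

**Proposition 1.** *For every $\epsilon\in(0,1]$ and $\ell\ge0$, this system has a robustly stabilizing LTI controller. Every such controller has order at least $\frac18\log(1/\epsilon)-O(1)$ as $\epsilon\to0$.*

*Proof.* We construct a tube in two straight legs. First move from $0$ to $\operatorname{diag}(0,1,1)$. Since $p^\top\Omega p=0$, every increment $S$ on this leg satisfies $\Delta S\Delta=0$ for $\Delta\in\mathcal D$. Hence $\Phi_S$ fixes $\mathcal D$ pointwise.

Next move along $\operatorname{diag}(t,1,1)$, $0\le t\le1/\epsilon$, with the convex sets
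$$
\{\Delta(p)+\operatorname{diag}(0,Y):\ |p|\le1,\ \|Y\|\le t\}.
$$
For $X$ in such a set and $S=\operatorname{diag}(t',0,0)$, we have $(XS)^2=0$, and $\Phi_S$ replaces $Y$ by $Y-t'pp^\top\Omega$. This completes the tube, and Theorem 3 gives a controller.

For the lower bound, apply Lemma 5 with $\Delta_i=\Delta(p_i)$ and $|p_i|\le1/3$, decreasing $\eta_0$ when necessary. Put
$$
\varphi^\top=\begin{bmatrix}1&-p_0^\top\Omega\end{bmatrix},\qquad \psi=\begin{bmatrix}1\\-p_0\end{bmatrix}.
$$
The Schur complement of (17) onto the first complex coordinate is the invertible real-linear map $\epsilon-\varphi^\top\Xi\psi+O(\eta^2)$ of $\mathbb C$. Write $\varphi^\top\Xi\psi$ as $z\mapsto\alpha_1z+\beta_1\bar z$.

Multiply $p_1,p_2$ by a complex number $\rho$ with $|\rho|\le1$. The Schur complement becomes $z\mapsto\alpha(\rho)z+\beta(\rho)\bar z$, where
$$
\alpha(\rho)=-\rho^2\alpha_1+O(\epsilon+\eta^2),\qquad \beta(\rho)=-|\rho|^2\beta_1+O(\epsilon+\eta^2).
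$$
It is always invertible and equals $\epsilon$ at $\rho=0$. Hence $|\alpha|>|\beta|$ on the disc, and $\alpha$ has winding number zero on the unit circle. This forces $\alpha_1=O(\epsilon+\eta^2)$, and then also $\beta_1=O(\epsilon+\eta^2)$. Subtracting the estimates for $p_2$ and $-p_2$ gives
$$
\varphi^\top\Delta_2\,sW'(s)\,\Delta_1\psi=O(\epsilon+\eta^2). \tag{18}
$$

These expressions determine $sW'(s)$. To see this, let $E$ be a real-linear map of $\mathbb C\times\mathbb C^2$, with blocks $E_{00},E_{01},E_{10},E_{11}$. Suppose that for all $p_i$ as above,
$$
\begin{bmatrix}-p_0^\top\Omega p_2&p_2^\top\Omega\end{bmatrix}E\begin{bmatrix}-p_1^\top\Omega p_0\\p_1\end{bmatrix}=0.
$$
Under real scaling of $p_0$, the terms of degrees zero and two give $E_{11}=0$ and $E_{00}=0$. Taking $p_1=p_0$ gives $E_{01}=0$, and then $E_{10}=0$. By equivalence of norms in finite dimensions, (18) yields
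$$
|sW'(s)|\le C_0(\epsilon+\eta(s)^2)\qquad\text{whenever }\eta(s)\le\eta_0, \tag{19}
$$
with an absolute constant $C_0$.

Arrange that $C_0\eta_0\le1/10$ and $\eta_0<1$, and let $10C_0\epsilon<\eta_0$. Let $s_1$ be the largest point where $\eta=\eta_0$, and let $s_2>s_1$ be the first later point where $\eta=10C_0\epsilon$. On $[s_1,s_2]$, (19) gives $|sW'|\le\eta/5$ and $|W|\ge4\eta/5$. The rational function $f=\operatorname{tr}(W^\top W)$ therefore satisfies $|sf'/f|\le1/2$ there, and
$$
\log\frac{f(s_1)}{f(s_2)}\ge2\log(1/\epsilon)-O(1). \tag{20}
$$

If the closed loop has order $n_c$, then $f$ has at most $4n_c$ finite zeros and poles $\pi_i$, counted with multiplicity. We have $sf'/f=\sum_i\pm s/(s-\pi_i)$. Put $d_i=|\log(s/|\pi_i|)|$, with $d_i=\infty$ if $\pi_i=0$. When $d_i\ge1$, the $i$th term is within $2e^{-d_i}$ of an integer. Since $|sf'/f|\le1/2$, it follows that
$$
|sf'/f|\le\sum_i2e^{-d_i}\qquad\text{on }[s_1,s_2].
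$$
The inequality also holds when some $d_i<1$, because its right side then exceeds $1/2$. Integration with respect to $\log s$ bounds the left side of (20) by $16n_c$. The controller has order $n_c-6$, which proves the claim. ∎

For small $\epsilon$, this family defeats the ESO controller of Hu et al. for every choice of gains. It likewise defeats every LTI disturbance observer or proper PID design of a prescribed order. The controller (5)–(6) handles each member.

### 5.3. Invertible input matrices without a tube

On $\mathbb R^7$, with coordinates $u_0,\dots,u_6$, let $B=\operatorname{diag}(\epsilon,1,\dots,1)$ and
$$
\Delta(a,b,c,d)\,u=-(du_3-cu_6,\ au_0,\ bu_1,\ cu_2,\ bu_0,\ du_4,\ au_5)^\top.
$$
Let $\mathcal D$ be the convex set obtained for $(a,b,c,d)\in[-1,1]^4$. The matrix encodes the identity $abcd-bdac=0$ by two cycles in a graph, as in Valiant's (1979) representation of formulas by determinants. Consequently $\det(B+\Delta)=\epsilon$ throughout $\mathcal D$.

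**Proposition 2.** *For all sufficiently small $\epsilon>0$, no LTI controller robustly stabilizes this system, even when $\ell=0$. In particular, $\mathcal D$ has no convex tube.*

*Proof.* Suppose that controllers exist along a sequence $\epsilon\to0$. For each, choose $s>0$ with $\eta(s)=\sqrt\epsilon$. Along a subsequence,
$$
W(s)/\sqrt\epsilon\to E,\qquad sW'(s)/\sqrt\epsilon\to E',\qquad |E|+|E'|=1.
$$
Take $\Delta_0=\Delta(a,b,c,d)$. The Schur complement of (17) onto coordinate $0$ is $\epsilon-\varphi^\top\Xi\psi+O(\epsilon)$, where
$$
\varphi^\top=(1,bcd,cd,d,-acd,-ac,-c),\qquad \psi^\top=(1,a,ab,abc,b,bd,abd).
$$
It never vanishes, and it equals $\epsilon$ when $\Delta_1=\Delta_2=0$. By continuity it is positive.

Let $\Delta_1=\Delta(a\alpha,b\beta,c\gamma,d\delta)$, with all eight scalar variables near zero, and define the polynomial
$$
f_E=\varphi^\top\Delta_1E\Delta_1\psi.
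$$
Divide the Schur complement by $\sqrt\epsilon$ and pass to the limit. The choice $\Delta_2=0$ gives $f_E\le0$, and the choice $\Delta_2=\Delta_1$ gives $f_{2E-E'}\le0$. Appendix C shows that $f_E\le0$ near the origin forces $E=0$. Applying this twice gives $E=E'=0$, a contradiction. The last assertion follows from Theorem 3. ∎

## 6. Conclusions

A convex tube and two small-gain inequalities give global bounds for a linear controller based on state and disturbance estimation. No bound on the control or on the rate of the disturbance is assumed. Matching, a minimum-phase disturbance channel and a convex tube are together necessary and sufficient for robust LTI stabilizability at every growth constant.

Some questions remain. For unmatched disturbances with a fixed growth constant, the small-gain inequalities are only sufficient. No general algorithm for finding a tube is given. The orders and bandwidths in the construction are very large, and they amplify measurement noise. Proposition 1 shows that the order cannot be bounded in terms of the dimensions alone, but the smallest sufficient order is not determined here.

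## Appendix A. Proof of Lemma 1

The matrix in (3) loses rank at finitely many points. Hence (3) also holds for $A_\alpha=A+\alpha I$ with some $\alpha>0$, and $(A_\alpha,C)$ is detectable.

By the Smith form, the shifted matrix has a real rational left inverse with no finite poles in $\operatorname{Re}s\ge0$. Its first block row $(P_1,Q_1)$ satisfies
$$
P_1(sI-A_\alpha)+Q_1C=I,\qquad P_1\Gamma=0.
$$
Choose $L_0$ with $A_\alpha-L_0C$ Hurwitz, and put $P_0=(sI-A_\alpha+L_0C)^{-1}$ and $Q_0=P_0L_0$. With $f=(1+\tau s)^{-j}$ and $j$ large, the pair
$$
(P,Q)=f\,(P_1,Q_1)+(1-f)(P_0,Q_0)
$$
is stable and strictly proper, and $P(sI-A_\alpha)+QC=I$. By dominated convergence, $P\Gamma=(1-f)P_0\Gamma$ tends to zero in $H_2$ as $\tau\downarrow0$.

The impulse responses satisfy $\dot P=PA_\alpha-QC$ with $P(0)=I$. Given $\varepsilon>0$, choose $\tau$ and then $\rho>0$ so small that
$$
\int_0^\infty\big(|P\Gamma|^2+\rho|P|^2+\rho|Q|^2\big)\,dt\le\varepsilon.
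$$
This is a standard linear-quadratic cost for each row of $P$. It is minimized by a feedback $Q=PL$ with $A_\alpha-LC$ Hurwitz. For that $L$,
$$
\int_0^\infty e^{2\alpha t}|e^{A_Lt}\Gamma|^2dt\le\varepsilon.
$$
The Cauchy–Schwarz inequality gives $\mu\le\sqrt{\varepsilon/(2\alpha)}$. ∎

## Appendix B. Proof of Lemma 5

Consider vector-valued functions of $(\sigma_1,\sigma_2)\in\{-1,1\}^2$, and define
$$
(Pf)(\sigma_1,\sigma_2)=\tfrac12\big(f(\sigma_2,1)+f(\sigma_2,-1)\big).
$$
Then $P1=1$, $P\sigma_1=\sigma_2$ and $P\sigma_2=P(\sigma_1\sigma_2)=0$. Thus $P$ preserves the functions of mean zero, and $P^2=0$ on them. Put
$$
\tilde\Delta=\sigma_1\Delta_1+\sigma_2\Delta_2,\qquad \Delta=\Delta_0+\tilde\Delta.
$$

The equation $s(I-P)\zeta=A_c(\Delta)\zeta$ has only the zero solution. Indeed, it says that $\zeta=s(sI-A_c(\Delta))^{-1}P\zeta$. By (15), this map is a strict contraction in the norm $\max_\sigma|\zeta(\sigma)|_*$.

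The operator
$$
\mathcal W=-C_c\big(s(I-P)-A_c\big)^{-1}B_c
$$
acts as $W(0)=B^{-1}$ on constants, and as $W(s)-sW'(s)P$ on functions of mean zero. By the preceding paragraph, $w+\Delta\mathcal Ww=0$ implies $w=0$.

Write $w=Ba+\tilde w$, with $a$ constant and $\tilde w$ of mean zero. For small $\eta$, a Neumann series solves the mean-zero part of the equation uniquely:
$$
\tilde w=-(I+O(\eta))\tilde\Delta a.
$$
The mean of the equation is then
$$
\big(B+\Delta_0-\operatorname{mean}(\tilde\Delta\mathcal W\tilde\Delta)+O(\eta^2)\big)a=0.
$$
It has only the zero solution, and $\operatorname{mean}(\tilde\Delta\mathcal W\tilde\Delta)=\Xi$. The stated properties of the remainder follow from the same series. ∎

## Appendix C. The polynomial in Proposition 2

We have $f_E=\sum_{i,j=0}^6E_{ij}P_iQ_j$, where $P=-\varphi^\top\Delta_1$ and $Q=-\Delta_1\psi$ have the entries
$$
\begin{aligned}
P&=\big(abcd(\alpha-\beta),\ bcd\beta,\ cd\gamma,\ d\delta,\ -acd\delta,\ -ac\alpha,\ -c\gamma\big),\\
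Q&=\big(abcd(\delta-\gamma),\ a\alpha,\ ab\beta,\ abc\gamma,\ b\beta,\ bd\delta,\ abd\alpha\big).
\end{aligned}
$$
Whenever $P_i$ and $Q_j$ share a Greek variable, their Latin factors are different square-free monomials. So every monomial of $f_E$ has an odd exponent, and the average of $f_E$ over all sign changes of the eight variables is zero. If $f_E\le0$ near the origin, then $f_E$ vanishes identically.

It remains to show that the 49 products $P_iQ_j$ are linearly independent. Group them by their Latin factor. Twenty-five groups have a single member. The other nine are listed below, up to signs.

| Latin factor | Indices $ij$ | Greek factors |
|---|---|---|
| $abcd$ | 11, 22, 33, 44, 55, 66 | $\alpha\beta,\ \beta\gamma,\ \gamma\delta,\ \beta\delta,\ \alpha\delta,\ \alpha\gamma$ |
| $a^2bcd$ | 01, 42, 56 | $\alpha(\alpha-\beta),\ \beta\delta,\ \alpha^2$ |
| $ab^2cd$ | 04, 12 | $\beta(\alpha-\beta),\ \beta^2$ |
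| $abc^2d$ | 23, 60 | $\gamma^2,\ \gamma(\delta-\gamma)$ |
| $abcd^2$ | 26, 30, 45 | $\alpha\gamma,\ \delta(\delta-\gamma),\ \delta^2$ |
| $ab^2cd^2$ | 05, 16 | $\delta(\alpha-\beta),\ \alpha\beta$ |
| $a^2bc^2d$ | 43, 50 | $\gamma\delta,\ \alpha(\delta-\gamma)$ |
| $bcd$ | 24, 65 | $\beta\gamma,\ \gamma\delta$ |
| $abc$ | 54, 62 | $\alpha\beta,\ \beta\gamma$ |

The Greek factors in each row are linearly independent. Hence $E=0$. ∎

## References

Back, J., & Shim, H. (2009). An inner-loop controller guaranteeing robust transient performance for uncertain MIMO nonlinear systems. *IEEE Transactions on Automatic Control*, 54(7), 1601–1607.

Blanchini, F., & Megretski, A. (1999). Robust state feedback control of LTV systems: Nonlinear is better than linear. *IEEE Transactions on Automatic Control*, 44(4), 802–807.

Chang, K. W. (1972). Singular perturbations of a general boundary value problem. *SIAM Journal on Mathematical Analysis*, 3(3), 520–526.

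Chen, S., Huang, Y., & Zhao, Z. (2020). The necessary and sufficient condition for the uncertain control gain in active disturbance rejection control. arXiv:2006.11731.

Coutinho, P. H. S., Bessa, I., Rodrigues, V. H. P., & Oliveira, T. R. (2024). A systematic LMI approach to design multivariable sliding mode controllers. arXiv:2411.10592.

Freidovich, L. B., & Khalil, H. K. (2008). Performance recovery of feedback-linearization-based designs. *IEEE Transactions on Automatic Control*, 53(10), 2324–2334.

Ha, W., & Back, J. (2019). An output feedback stabilizer for MIMO nonlinear systems with uncertain input gain: Nonlinear nominal model. arXiv:1903.07290.

Hu, W., Camacho, E. F., & Xie, L. (2018). Output feedback control based on state and disturbance estimation. arXiv:1801.06058.

Kwakernaak, H., & Sivan, R. (1972). The maximally achievable accuracy of linear optimal regulators and linear optimal filters. *IEEE Transactions on Automatic Control*, 17(1), 79–86.

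Łakomy, K., & Madonski, R. (2020). Cascade extended state observer for active disturbance rejection control applications under measurement noise. arXiv:2004.01483.

Molchanov, A. P., & Pyatnitskiy, Ye. S. (1989). Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. *Systems & Control Letters*, 13(1), 59–64.

Oustaloup, A., Levron, F., Mathieu, B., & Nanot, F. M. (2000). Frequency-band complex noninteger differentiator: Characterization and synthesis. *IEEE Transactions on Circuits and Systems I*, 47(1), 25–39.

She, J.-H., Fang, M., Ohyama, Y., Hashimoto, H., & Wu, M. (2008). Improving disturbance-rejection performance based on an equivalent-input-disturbance approach. *IEEE Transactions on Industrial Electronics*, 55(1), 380–389.

Valiant, L. G. (1979). Completeness classes in algebra. *Proceedings of the 11th ACM Symposium on Theory of Computing*, 249–261.

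Wang, L., Isidori, A., & Su, H. (2015). Output feedback stabilization of nonlinear MIMO systems having uncertain high-frequency gain matrix. *Systems & Control Letters*, 83, 1–8.

Zhao, C. (2026). Exact PID and PI gain regions for uncertain non-affine MIMO systems. arXiv:2609.11130.
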